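\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal learning rate scheduling for GANs training\\ via fluctuation-dissipation relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what feedback on the learning rate can achieve in dissipative games with bounded stochastic gradients. It first turns a fluctuation-dissipation relation into a scheduler that both lowers and raises the learning rate. If the mean field points inward with strength $r$ outside a ball of radius $M$, then with high probability every iterate after about $r^{-2}\log^2(1/M)$ steps lies within $4M$ of the center. The scheduler knows neither $r$, $M$, the center nor the horizon. The paper then proves that no scheduler can improve the squared logarithm while keeping the optimal dependence on $r$, and that predetermined or decay-only schedules need a power of $1/M$.
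\end{abstract}

\section{Introduction}

Generative adversarial networks (GANs) \cite{Goo} are trained by stochastic descent in the generator parameter $\theta$ and ascent in the discriminator parameter $\omega$. With a constant learning rate, the pair $z=(\theta,\omega)$ keeps fluctuating, so one must decide when to change the rate.

Cao and Guo \cite{CG} approached this question through stochastic differential equations (SDEs). Their steady state exists under boundedness, ellipticity, and a dissipative condition on the drift $-F$:
\begin{equation}\label{eq:intro}
z\cdot F(z)\ge r|z|\qquad\text{whenever }|z|\ge M.
\end{equation}
They derived a fluctuation-dissipation relation (FDR) for the steady state. They then suggested replacing predetermined schedules by a rule that cuts the learning rate whenever the FDR nearly holds. No guarantee was given for this rule. Two questions remain: can an FDR schedule the learning rate provably well, and how well can any feedback rule do?

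\paragraph{Our work.}
We answer both questions for the discrete algorithm, under \eqref{eq:intro} with an unknown center. Let $G$ bound the stochastic gradients and let $R$ bound the initial distance to the center. Put $N=G^2/r^2$ and $\Lambda\approx\log(R/M)$.
\begin{itemize}
\item[a)] A two-sided FDR scheduler keeps all iterates within $4M$ of the center after $N\Lambda^2$ steps, up to logarithms of $N$ and $\Lambda$. It needs only $R$ and the scale of the gradients. No convexity or monotonicity is assumed, and \eqref{eq:intro} may hold in an unknown inner product (Theorem \ref{thm:upper}).
\item[b)] The exponent of $\Lambda$ is optimal: no scheduler achieves $N^{1+o(1)}\Lambda^{\alpha}$ with $\alpha<2$, even on convex-concave games. A schedule tuned to $r$ needs only about $N\Lambda$ steps. Hence adaptivity costs one factor of $\Lambda$ (Theorem \ref{thm:lower}).
\item[c)] Raising the learning rate is necessary. A predetermined or nonincreasing schedule with polynomial dependence on $1/r$ needs a power of $1/M$. This covers every rule that only cuts the rate, whatever test it uses (Theorem \ref{thm:lower}).
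\item[d)] The same scheduler adapts to every polynomial growth of the field. In a smooth nonconvex-nonconcave game, it converges at rate $t^{-1/2}(\log t)^{1+o(1)}$ to any linearly stable equilibrium at which the iterates accumulate, for both alternating and simultaneous updates (Theorem \ref{thm:long}).
\end{itemize}

\paragraph{Related works.}
Cutting the rate on evidence of stationarity goes back to Kesten \cite{Kes} and Pflug \cite{Pfl}; see also \cite{CT}. FDR tests were introduced for minimization by Yaida \cite{Yai}, developed in \cite{LZX}, and brought to games in \cite{CG}. Pesme, Dieuleveut and Flammarion \cite{PDF} analyzed an oracle version of such rules, showed that Pflug's test fails, and proposed a heuristic based on the distance traveled.

Comparing displacement with accumulated step lengths is also an established idea. It underlies step size adaptation in evolution strategies \cite{HO} and the parameter-free methods of \cite{CH,IHC}. The latter works, and the multistage method of \cite{JN}, concern an averaged or selected output in convex minimization. Lower bounds on adaptivity in that setting appear in \cite{CH2}. Geometric step decay for sharp problems with known constants is analyzed in \cite{DDC}.

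The closest guarantee for the last iterate in games is that of Jordan, Lin and Zhou \cite{JLZ}. Their decentralized method has mean squared error $O(\log^3t/t)$ in strongly monotone games with unknown modulus. With a shared learning rate, we obtain squared error $(\log t)^{2+o(1)}/t$ almost surely, and we do not need monotonicity. To our knowledge, neither the upper bound in a) nor the lower bound in b) was known, even for minimization. Our drift estimates follow the classical method of \cite{Haj}.

\paragraph{Notations.}
\begin{itemize}
\item $|\cdot|$ and $\cdot$ denote the Euclidean norm and inner product.
\item $\langle\cdot,\cdot\rangle$ is another inner product, unknown to the scheduler. Its norm satisfies $|v|/a\le\|v\|\le|v|$ for some $a\ge1$.
\item $\log$ is the natural logarithm. $C$ denotes an absolute constant that may change from line to line.
\end{itemize}

\section{GANs training}

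\subsection{Stochastic gradient algorithms}
For the problem $\min_\theta\max_\omega\Phi(\theta,\omega)$, put $F=(\nabla_\theta\Phi,-\nabla_\omega\Phi)$. Training takes the form
\begin{equation}\label{eq:sga}
z_{t+1}=z_t-\eta_tg_t,\qquad t=1,2,\dots
\end{equation}
Let $\Phi^{\B}$ be the loss on a minibatch $\B$, and let $\B_t,\bar\B_t$ be independent minibatches. Simultaneous and alternating updates correspond to
\begin{align}
g_t&=\bigl(\nabla_\theta\Phi^{\B_t}(\theta_t,\omega_t),\,-\nabla_\omega\Phi^{\B_t}(\theta_t,\omega_t)\bigr),\tag{SML}\\
g_t&=\bigl(\nabla_\theta\Phi^{\bar\B_t}(\theta_t,\omega_{t+1}),\,-\nabla_\omega\Phi^{\B_t}(\theta_t,\omega_t)\bigr).\tag{ALT}
\end{align}
Let $\F_t$ be the information available before step $t$, and let $\eta_t$ be $\F_t$-measurable. If $|g_t|\le G$, then
\begin{equation}\label{eq:bias}
\bigl|\E[g_t\mid\F_t]-F(z_t)\bigr|\le L\eta_tG.
\end{equation}
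For (SML), $L=0$. For (ALT), $L$ is a Lipschitz constant of $\nabla_\theta\Phi$ in $\omega$, because $|\omega_{t+1}-\omega_t|\le\eta_tG$. Our upper bounds use the update rule only through \eqref{eq:sga} and \eqref{eq:bias}, so $F$ may be any vector field.

\subsection{FDR and the scheduler}
If the learning rate equals $\eta$ on $[s,t)$, expanding $|z_{k+1}-z_s|^2$ and summing gives
\begin{equation}\label{eq:fdr}
\eta^2\sum_{k=s}^{t-1}|g_k|^2-2\eta\sum_{k=s}^{t-1}(z_k-z_s)\cdot g_k=|z_t-z_s|^2.\tag{FDR}
\end{equation}
In a steady state the two sums balance on average. This is the discrete form of the relation (FDR2) of \cite{CG}. With the origin placed at $z_s$, the residual is simply the squared displacement.

Fix $R>0$. For each \emph{level} $j\ge0$, define a radius and a tolerance by
\[
\rho_j=2^{-j}R,\qquad \eps_j=\frac1{(j+8)\log^2(j+8)}.
\]
Then $\sum_j\eps_j<1$, and $\rho_j/\eps_j$ is decreasing. Let $\gamma_s>0$ be an $\F_s$-measurable estimate of the size of the gradients. A constant guess is allowed.

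\begin{definition}[FDR scheduler]\label{def:sch}
Training is divided into windows. The first starts at time $1$ and level $0$. A window starting at time $s$ and level $j$ uses the constant learning rate
\[
\eta=\frac{\rho_j}{\eps_j\gamma_s\sqrt s}
\]
for at most $\lceil\eps_js\rceil$ steps.
\begin{itemize}
\item It \emph{fails} at the first $t\le s+\lceil\eps_js\rceil$ with $|z_t-z_s|>\rho_j$. The next window starts at $t$, at level $\max(j-1,0)$.
\item Otherwise it \emph{passes} at $t=s+\lceil\eps_js\rceil$. The next window starts at $t$, at level $j+1$ if $\eps_{j+1}\sqrt t\ge1$, and at level $j$ if not.
\end{itemize}
\end{definition}

Note that $\rho_j^2=\eps_j\cdot\eta^2\gamma_s^2(\eps_js)$. So if $\gamma_s^2$ is the mean squared gradient, the test asks that the two sums in \eqref{eq:fdr} agree to relative error $\eps_j$. The scheduler stores one extra vector and evaluates no extra gradients.

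\section{Error bound analysis of scheduled GANs training}

\subsection{Error bound for the FDR scheduler}

\begin{theorem}\label{thm:upper}
Run \eqref{eq:sga} with the FDR scheduler. Fix a point $z^*$, a time $t_0\ge1$, and numbers $M>0$ and $0<r\le G$. Suppose that
\begin{enumerate}[label=\ref{thm:upper}.\alph*]
\item $|g_t|\le G$ and $G/\varsigma\le\gamma_t\le G$ for all $t$, and \eqref{eq:bias} holds for $t\ge t_0$;
\item $\langle F(z),z-z^*\rangle\ge r\|z-z^*\|$ whenever $\|z-z^*\|\ge M$;
\item $\|z_{t_0}-z^*\|\le R$ and $8aM\le R$.
\end{enumerate}
Put
\[
N=\frac{G^2}{r^2},\qquad \Lambda=8+\log_2\frac RM,\qquad \kappa=1+\frac{2LR}G,\qquad A=a\varsigma\kappa.
\]
Then for every $\delta\in(0,\frac12]$, with probability at least $1-\delta$, we have $\|z_t-z^*\|\le4M$ for all
\begin{equation}\label{eq:time}
t\ge C\Bigl(t_0+A^6N\bigl[\Lambda\log^2\!\Lambda\,\log(\Lambda/\delta)+\log N\bigr]^2\Bigr).
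\end{equation}
\end{theorem}

For (SML) in the Euclidean norm with $\gamma_t=G$, one has $A=1$. The bound is then free of the dimension, and overestimating $R$ affects it only through $\Lambda$.

\subsection{Lower bounds for all schedulers}

A \emph{problem} consists of a convex-concave game and an oracle that returns $g_t$ as a function of $z_t$ and fresh independent randomness. We require $z_1=0$, $|g_t|\le2$ and $\E[g_t\mid\F_t]=F(z_t)$, with subgradients allowed in $F$. The problem is \emph{$(r,M)$-dissipative at $z^*$} if $|z^*|\le1$ and \ref{thm:upper}.b holds in the Euclidean norm.

\begin{definition}
A \emph{scheduler} chooses $\eta_t\ge0$ as a measurable function of $g_1,\dots,g_t$ and an independent random seed. It has \emph{complexity} $f(r,M)$ if for each dimension and each $\delta>0$ there is $K\ge1$ with the following property. For all $r\in(0,1]$, $M\in(0,\frac12]$ and all problems that are $(r,M)$-dissipative at $z^*$,
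\begin{equation}\label{eq:guar}
\PP\bigl(|z_t-z^*|\le KM\text{ for all }t\ge Kf(r,M)\bigr)\ge1-\delta.
\end{equation}
\end{definition}

Such a scheduler may even inspect the current gradient. By Theorem \ref{thm:upper}, the FDR scheduler with $R=4$ and $\gamma_t=2$ has complexity $r^{-2-\epsilon}\log^{2+\epsilon}(1/M)$ for every $\epsilon>0$.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha\in(0,2)$ there is $\beta>2$ such that no scheduler has complexity $r^{-\beta}\log^\alpha(1/M)$.
\item If $\alpha,\beta>0$ and $\beta<1+1/\alpha$, then no scheduler with nonincreasing learning rates, and no deterministic sequence of learning rates, has complexity $r^{-\beta}M^{-\alpha}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The factor $r^{-2}$ is unavoidable for the usual reason. In one dimension, let $g_t=\pm1$ with mean $r\operatorname{sign}(z_t-z^*)$, where $z^*=\pm1$. Each step contributes $O(r^2)$ to the relative entropy between the two cases.
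\end{remark}

\subsection{Proof of Theorem \ref{thm:upper}}

The main danger is a pass that occurs while a slow direction is still far from equilibrium. Early in training this can happen many times and leave the learning rate extremely small. We show that such passes eventually stop. Summability of the tolerances then lets the scheduler recover from any level.

\subsubsection{Preliminary analysis}

\paragraph{One-step difference.}
Write $\nu=r/G$ and $U_t=\|z_t-z^*\|$, and let $j_t$ be the level of step $t$. A window starting at $s$ ends by time $2s$. Since $\rho_j/\eps_j$ decreases,
\begin{equation}\label{eq:eta}
\eta_tG\le\frac{2\varsigma\rho_i}{\eps_i\sqrt t}\qquad\text{whenever }j_t\ge i.
\end{equation}
By the last clause of Definition \ref{def:sch}, a window of level $j$ starting at $s\ge\eps_0^{-2}$ satisfies
\begin{equation}\label{eq:cap}
\eps_j\sqrt s\ge1.
\end{equation}

Let $Y_t=\langle g_t,z_t-z^*\rangle/U_t$, with $Y_t=0$ if $U_t=0$, and put $\xi_t=\E[Y_t\mid\F_t]-Y_t$. Given $\F_t$, the variable $\xi_t$ is centered and lies in an interval of length $2G$. The inequality $\sqrt{U^2+y}\le U+y/(2U)$ gives $U_{t+1}\le U_t-\eta_tY_t+\eta_t^2G^2/(2U_t)$. Hence for $t\ge t_0$ and $M\le m\le R$, conditions \eqref{eq:bias} and \ref{thm:upper}.b yield
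\begin{equation}\label{eq:step}
U_{t+1}-U_t\le\eta_t(\xi_t-r)+\frac{\kappa\eta_t^2G^2}{2m}\qquad\text{on }\{U_t\ge m\}.
\end{equation}

Fix an integer $T\ge t_0$ and define
\[
x(i,m)=\frac{\nu\eps_im\sqrt T}{28\varsigma\rho_i}.
\]
Suppose $x(i,m)\ge2\kappa$, $t\ge T$ and $j_t\ge i$. Then \eqref{eq:eta} gives $\eta_tG\le\nu m/(2\kappa)$. In particular,
\begin{equation}\label{eq:drift}
\eta_tG\le\frac m2,\qquad\text{and}\qquad U_{t+1}-U_t\le\eta_t\Bigl(\xi_t-\frac{3r}4\Bigr)\quad\text{on }\{U_t\ge m\}.
\end{equation}

\paragraph{Trapping.}
\begin{lemma}\label{lem:trap}
Let $M\le m\le R$ and $x=x(i,m)\ge2\kappa$. Outside an event of probability $CT\nu^2e^{-x}$, the following hold for all $T\le u\le t$ such that $j_k\ge i$ on $[u,t)$.
\begin{enumerate}
\item If $U_k\ge m$ on $[u,t)$, then $U_t\le U_u+\frac m2-\frac r4\sum_{k=u}^{t-1}\eta_k$.
\item If $U_u\le m$, then $U_t\le2m$.
\end{enumerate}
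\end{lemma}
\begin{proof}
Put $X_k=\mathbf 1_{\{j_k\ge i\}}\eta_k(\xi_k-r/2)$. Fix $n\ge0$, consider the block $[2^nT,2^{n+1}T)$, and set
\[
\lambda=\frac{\nu\eps_i\sqrt{2^nT}}{2\varsigma\rho_i},\qquad w_n=\frac{2^{-n/4}m}{14}.
\]
By \eqref{eq:eta}, $\lambda\eta_kG^2\le r$ at every step of the block with $j_k\ge i$. Hoeffding's lemma gives $\E[e^{\lambda X_k}\mid\F_k]\le1$. Also $-\lambda\E[X_k\mid\F_k]\le\nu^2/2$.

Let $W$ start from $0$ at the beginning of the block, with $W_{k+1}=(W_k+X_k)_+$. Its maximum is the largest sum of the $X_k$ over a subinterval of the block. The function $q(y)=e^y-1-y$ is nonnegative, so $q(y_+)\le q(y)$. Therefore
\[
\E[q(\lambda W_{k+1})\mid\F_k]\le q(\lambda W_k)+\nu^2/2.
\]
We have $\lambda w_n=2^{n/4}x$, and $q(y)\ge e^y/2$ for $y\ge2$. Optional stopping gives
\[
\PP(\max W\ge w_n)\le2^nT\nu^2\exp(-2^{n/4}x).
\]
These probabilities sum to at most $CT\nu^2e^{-x}$, and $\sum_nw_n\le m/2$. Outside the union of these events, $\sum_{k=u}^{t-1}X_k\le m/2$ for all $T\le u\le t$. With \eqref{eq:drift}, this proves the first claim.

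For the second, suppose $U_t>m$, and let $v$ be the last time in $[u,t)$ with $U_v\le m$. Then $U_{v+1}\le3m/2$, and the first claim applies on $[v+1,t)$.
\end{proof}

\paragraph{Soundness of the FDR test.}
Put
\[
m_i=\frac{\rho_i}{8a},\qquad J=\max\{i\ge0:m_i\ge M\}.
\]
Then $m_J<2M$ and $J+8\le\Lambda$. Moreover $x(i,m_i)=\nu\eps_i\sqrt T/(224a\varsigma)$, which decreases in $i$.

\begin{lemma}\label{lem:sound}
Suppose $x(J,m_J)\ge2\kappa$. Outside an event of probability $C\varsigma^2N\,2^{-\nu\sqrt T/(18\varsigma)}$, every passing window that starts at a time $s\ge T$ contains a step $u$ with $U_u\le m_{\min(j,J)}$, where $j$ is its level.
\end{lemma}
\begin{proof}
The hypothesis implies $T\ge\eps_0^{-2}$. Condition on $\F_s$ and suppose a window of level $j$ starts at $s$. Let $\eta$ be its learning rate and put $i=\min(j,J)$. Let $H$ be the first time from $s$ on at which $U_H\le m_i$ or the window ends.

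Take $u\ge s$ and work on $\{H>u\}$. By \eqref{eq:cap}, $\eta G\le\varsigma\rho_j$. Both $z_u$ and $z_{H-1}$ are within $\rho_j$ of $z_s$, so
\[
U_u-U_H\le|z_u-z_H|\le3\varsigma\rho_j.
\]
By \eqref{eq:drift}, the conditional drift of $U$ before $H$ is at most $-3\eta r/4$. Optional stopping and $\gamma_s\le G$ give
\[
\E[H-u\mid\F_u]\le\frac{4\varsigma\rho_j}{\eta r}\le\frac{4\varsigma\eps_j\sqrt s}{\nu}.
\]
Let $b=\lceil8\varsigma\eps_j\sqrt s/\nu\rceil\le9\varsigma\eps_j\sqrt s/\nu$. Markov's inequality, applied at times $s,s+b,\dots$, yields $\PP(H\ge s+nb\mid\F_s)\le2^{-n}$.

A pass with no step $u$ as claimed forces $H\ge s+\eps_js$. Its probability is thus at most $2\cdot2^{-\nu\sqrt s/(9\varsigma)}$, at every level. Sum over $s\ge T$, using $\sum_{s\ge1}2^{-\nu\sqrt s/(18\varsigma)}\le C\varsigma^2N$.
\end{proof}

\paragraph{Initial phase.}
\begin{lemma}\label{lem:init}
With probability at least $1-\delta/3$, $U_T\le C\kappa\varsigma^2R\log(2T/\delta)$.
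\end{lemma}
\begin{proof}
By \eqref{eq:eta}, $\eta_kG\le C\varsigma R/\sqrt k$, so $\sum_{k\le T}\eta_k^2G^2\le C\varsigma^2R^2\log(2T)$. The maximal Azuma--Hoeffding inequality shows that, with probability at least $1-\delta/3$, all sums of $\eta_k\xi_k$ over subintervals of $[t_0,T)$ are at most $C\varsigma R\log(2T/\delta)$.

Let $v$ be the last time in $[t_0,T]$ with $U_v\le R$. If $v<T$, then $U_{v+1}\le C\varsigma R$. Now sum \eqref{eq:step} with $m=R$ over $[v+1,T)$.
\end{proof}

\subsubsection{Remaining proof}

\paragraph{Choice of $T$.}
Let $T$ be the least integer such that $T\ge t_0$ and
\[
y:=\nu\sqrt T\ge C_1A^3\bigl[\Lambda\log^2\!\Lambda\,\log(\Lambda/\delta)+\log N\bigr],
\]
where $C_1$ is a large absolute constant. Then $x:=x(J,m_J)\ge C_1A^2\log(\Lambda/\delta)/224\ge2\kappa$.

Apply Lemma \ref{lem:trap} to $(i,m_i)$ for each $i\le J$. The total exceptional probability is at most
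\[
C\Lambda y^2e^{-x}\le C\Lambda(A/\eps_J)^2x^2e^{-x}\le\delta/3.
\]
The exceptional probability in Lemma \ref{lem:sound} is also at most $\delta/3$. Since $\log T=\log N+2\log y$ and $\kappa\varsigma^2\le A^2$, the bound of Lemma \ref{lem:init} implies
\begin{equation}\label{eq:UT}
4(U_T+R)\le R\nu\sqrt T.
\end{equation}
We work on the event where all three lemmas apply. The rest of the argument is deterministic.

\paragraph{A pass is never undone.}
Suppose a window of level $j$ starts at $s\ge T$ and passes. Put $i=\min(j,J)$, and let $u$ be the step given by Lemma \ref{lem:sound}. We claim that from time $u$ on, the level is at least $i$ and $U_t\le2m_i$.

As long as the level is at least $i$, Lemma \ref{lem:trap} gives $U_t\le2m_i$. Any two such iterates are at Euclidean distance at most $4am_i=\rho_{i+1}$. Hence every later window of level $i$ or $i+1$ passes, and a later failure leads to a level of at least $i+1$. The claim follows by induction over windows.

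If $j\ge J$, call the window \emph{final}. After it, $U_t\le2m_J<4M$ forever. If $j<J$, the next level is $j+1$, because $\eps_J\sqrt T\ge1$, and the level never returns to $j$. So among windows starting at or after $T$, each level below $J$ passes at most once.

\paragraph{A final window comes soon.}
Give step $k$ the weight $1/k$. By \eqref{eq:cap}, a window of level $j$ starting at $s\ge T$ has weight at most $\lceil\eps_js\rceil/s\le2\eps_j$. Consider the windows that start at or after $T$ and precede the first final one. They are of three kinds.

\emph{Passes.} There is at most one for each level below $J$, so their total weight is at most $2$.

\emph{Failures at positive levels.} Use the potential $P(j)=\sum_{l=1}^j\eps_l\in[0,1]$. A failure at level $j\ge1$ lowers it by $\eps_j$. The passes raise it by at most $1$ in total. Thus the tolerances of these failures sum to at most $2$, and their total weight is at most $4$.

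\emph{Failures at level $0$.} Let $v\in[T,\infty]$ be the first time with $U_v\le m_0$. The first part of Lemma \ref{lem:trap} gives $\sum_{T\le k<v}\eta_k\le4(U_T+R)/r$. A step $k\ge T$ of level $0$ has $\eta_k\ge R/(G\sqrt k)\ge R\sqrt T/(Gk)$. By \eqref{eq:UT}, such steps before $v$ have total weight at most $1$. From time $v$ on, $U_t\le2m_0$, so every window of level $0$ starting then passes. At most one window straddles $v$. The total weight of these failures is therefore at most $1+2\eps_0\le2$.

Altogether the weight is at most $8$. The first of these windows starts by time $2T$, so a final window starts by $2e^8T$ and ends by $4e^8T$. This proves \eqref{eq:time}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

We hide a weak drift behind a rare gradient. Before the drift is seen, any good scheduler has made its learning rate tiny. It must then raise the rate slowly, because the solution might lie at any scale it is crossing.

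\subsubsection{Preliminary analysis}

\paragraph{Parameters.}
Given $\alpha\in(0,2)$, choose $\sigma\in(\frac12,1)$ with $\sigma+\alpha/2<3/2$. Then choose $\beta>2$ and an integer $k\ge1$ such that
\begin{equation}\label{eq:par}
(\beta-1)\sigma+\frac\sigma k+\frac\alpha2<\frac32,\qquad\beta<\frac32+\sigma.
\end{equation}
Suppose a scheduler has complexity $r^{-\beta}\log^\alpha(1/M)$. Let $K$ be its constant for dimension $2k+3$ and $\delta=1/(2k+6)$. We let $r\to0$, with implied constants depending on these fixed quantities. Put
\[
h=\lceil r^{-1/2}\rceil,\qquad s_i=\frac{r^{\sigma i/k}}{k+1}\quad(0\le i\le k),\qquad c_l=2^{\,l-(k+1)h-2}\quad(0\le l\le(k+1)h).
\]
For small $r$ we have $s_i\ge r$. The largest $c_l$ is $1/4$.

An index $l$ belongs to \emph{stage} $i$ if $ih<l\le(i+1)h$. Define $i(\omega)=i$ on $[c_{ih},c_{(i+1)h})$, with $i(\omega)=0$ below $c_0$ and $i(\omega)=k$ from $1/4$ on.

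\paragraph{The problems.}
Let $\theta=(\theta^0,\dots,\theta^k)\in(\R^2)^{k+1}$ and $\omega\in\R$. For $c\in(0,1]$, let $\psi_c$ be convex with slope $-1$ on $(-\infty,0)$, slope $-r$ on $[0,c)$, and slope $1$ on $[c,\infty)$. The problem $\mathcal P(c,i)$ has loss and center
\[
\Phi(\theta,\omega)=\sum_{n=0}^k\max(s_n,s_i)\,|\theta^n|-\psi_c(\omega),\qquad z^*=(0,c).
\]
At $\theta^n=0$ we use the subgradient $0$. The oracle returns $F(z)$ with two modifications.
\begin{itemize}
\item In the plane of $\theta^{i(\omega)}$, it adds a unit vector orthogonal to $\theta^{i(\omega)}$, with a fair random sign. A fixed unit vector is used when $\theta^{i(\omega)}=0$.
\item At $\omega=0$, the last coordinate $-r$ is replaced by $-b_t$, where $b_t$ is Bernoulli with mean $r$.
\end{itemize}
The oracle is unbiased, and $1\le|g_t|\le2$. We have
\[
F(z)\cdot(z-z^*)\ge s_i\Bigl(\sum_n|\theta^n|+|\omega-c|-c\Bigr)\ge s_i\bigl(|z-z^*|-c\bigr).
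\]
So $\mathcal P(c,i)$ is $(s_i/2,2c)$-dissipative. The problem $\mathcal P^*=\mathcal P(1,k)$ is $(r,M)$-dissipative for every $M$.

\paragraph{Coupling.}
Run all problems with the same signs, Bernoulli variables and seed. In $\mathcal P^*$, the sequence $\omega_t$ is nondecreasing until it reaches $1$. Let $H_l$ be its first time in $[c_l,\infty)$.

Let $l$ belong to stage $i$. Before $H_l$, the planes with $n>i$ receive no noise and remain at $0$. Hence the runs on $\mathcal P(c_l,i)$ and $\mathcal P^*$ agree up to and including time $H_l$.

Call $l$ \emph{good} if the event in \eqref{eq:guar} occurs for $\mathcal P(c_l,i)$ with the pair $(s_i/2,2c_l)$. For a good $l$, the run on $\mathcal P^*$ satisfies
\begin{equation}\label{eq:good}
|z_t-(0,c_l)|\le2Kc_l\quad\text{for }T_i\le t\le H_l,\qquad\text{where }T_i=O\bigl(r^{-\beta\sigma i/k-\alpha/2}\bigr)
\end{equation}
is deterministic.

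\begin{lemma}\label{lem:cross}
Let $r\le1/(16K)$, and let $l$ be a good index of stage $i$. Suppose that $H_{l-1}>T_i$, that $H_l<\infty$, and that $\omega_t>0$ at $t=H_{l-1}-1$. Then
\[
H_l-H_{l-1}\ge\frac1{80K^2s_ir}.
\]
\end{lemma}
\begin{proof}
Write $c=c_l$. Since $|g_t|\ge1$, \eqref{eq:good} gives $\eta_t\le4Kc$ at $t=H_{l-1}-1$. Thus $\omega_{H_{l-1}}\le c/2+4Kcr\le3c/4$. With sums taken over $[H_{l-1},H_l)$, it follows that
\[
S:=\sum\eta_t\ge\frac c{4r}.
\]
On this interval the noise acts in plane $i$. By orthogonality,
\[
|\theta^i_{t+1}|^2\ge|\theta^i_t|^2-2s_i\eta_t|\theta^i_t|+\eta_t^2.
\]
Sum this inequality and use $|\theta_t^i|\le2Kc$ and $c\le4rS\le4s_iS$. We obtain
\[
\sum\eta_t^2\le4K^2c^2+4Kcs_iS\le20K^2cs_iS.
\]
By the Cauchy--Schwarz inequality, $H_l-H_{l-1}\ge S^2/\sum\eta_t^2\ge S/(20K^2cs_i)$.
\end{proof}

\subsubsection{Remaining proof}

\paragraph{Part (i).}
Put $n_0=\lfloor\delta/r\rfloor$ and $c_*=c_0/(8K)$. Consider the following events.
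\begin{enumerate}
\item $b_t=0$ for all $t\le n_0$.
\item The event in \eqref{eq:guar} occurs for $\mathcal P(c_*,0)$ with the pair $(s_0/2,2c_*)$.
\item The event in \eqref{eq:guar} occurs for $\mathcal P^*$ with the pair $(r,1/(2K))$.
\item Each stage has at least $h/2$ good indices.
\end{enumerate}
Each of the first three fails with probability at most $\delta$. By Markov's inequality, the fourth fails with probability at most $2(k+1)\delta$. So all four occur together with positive probability, and we assume that they do.

By the third event, $\omega_t\ge1/2$ at some time $O(r^{-\beta})$. Hence every $H_l$ is $O(r^{-\beta})$.

By the first event, $\omega$ leaves $0$ only after step $n_0$. The guarantee in the second event is then in force, because it starts at time $O(r^{-\alpha/2})=o(n_0)$. The runs on $\mathcal P(c_*,0)$ and $\mathcal P^*$ agree through the step at which $\omega$ leaves $0$. That step therefore has learning rate at most $4Kc_*$ and lands in $(0,c_0/2]$. This verifies the last hypothesis of Lemma \ref{lem:cross} for every $l\ge1$. Also $H_0>n_0>T_0$ for small $r$.

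Now suppose $H_{ih}>T_i$. Applying Lemma \ref{lem:cross} to the good indices of stage $i$ gives
\[
H_{(i+1)h}\ge\frac h{160K^2s_ir}\ge\frac{r^{-3/2-\sigma i/k}}{160K^2}.
\]
If $i<k$, this exceeds $T_{i+1}$ for small $r$, by the first inequality in \eqref{eq:par}. By induction, $H_{(k+1)h}\ge r^{-3/2-\sigma}/(160K^2)$. By the second inequality in \eqref{eq:par}, this contradicts $H_{(k+1)h}=O(r^{-\beta})$.

\paragraph{Part (ii).}
Use the same problems with one plane and $s_0=1$. Let $K$ be the constant of the scheduler for $\delta=1/4$, and put $n_0=\lfloor\delta/r\rfloor$. Choose $c=O(r^{1/\alpha})$ so that the guarantee for $\mathcal P(c,0)$ with the pair $(1/2,2c)$ starts by time $n_0$.

With probability at least $1/4$, this guarantee holds together with the first and third events above. The guarantee forces $\eta_t\le4Kc$ for all $t\ge n_0$ on $\mathcal P(c,0)$. The two runs agree through step $n_0$. If the rates are nonincreasing or deterministic, the same bound on $\eta_t$ therefore holds on $\mathcal P^*$.

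Consequently $\omega_t\le4Kc(1+rt)$ up to its first time in $[1/2,\infty)$. That time is at least a constant multiple of $r^{-1-1/\alpha}$. The third event makes it $O(r^{-\beta})$, a contradiction.\hfill$\square$

\section{The long-run behavior of scheduled GANs training}

\subsection{Convergence rates}

The scheduler does not depend on $r$, $M$ or $z^*$. So Theorem \ref{thm:upper} can be applied at every scale to a single run.

\begin{theorem}\label{thm:long}
Run \eqref{eq:sga} with the FDR scheduler, and assume \ref{thm:upper}.a.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\|z_{t_0}-z^*\|\le R$ and that, for some $\mu>0$, $p\ge0$ and $r_0\in(0,G]$,
\[
\langle F(z),z-z^*\rangle\ge\min\bigl(\mu\|z-z^*\|^p,\,r_0\bigr)\,\|z-z^*\|\qquad\text{for all }z.
\]
If $p>0$, then almost surely
\[
\|z_t-z^*\|^p=O\Bigl(\frac{G\log t\,(\log\log t)^3}{\mu\sqrt t}\Bigr).
\]
If $p=0$, there is $c>0$ such that almost surely $\|z_t-z^*\|\le\exp(-c\sqrt t/\log^3t)$ for all large $t$.
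\item Suppose instead that $F$ is continuously differentiable near a zero $z^*$, and that all eigenvalues of $\nabla F(z^*)$ have positive real part. Then almost surely on the event that $z^*$ is a limit point of $(z_t)$,
\[
|z_t-z^*|=O\bigl(t^{-1/2}\log t\,(\log\log t)^3\bigr).
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof of Theorem \ref{thm:long}.}
For (i), apply Theorem \ref{thm:upper} with $M_i=2^{-i}R/(8a)$, $r_i=\min(\mu M_i^p,r_0)$ and $\delta_i=(i+2)^{-2}$. By the Borel--Cantelli lemma, almost surely for all large $i$,
\[
\|z_t-z^*\|\le4M_i\qquad\text{for all }t\ge C'(G/r_i)^2\,i^2\log^6i,
\]
where $C'$ depends only on $A$ and $p$. Given $t$, take the largest admissible $i$. It is $O(\log t)$ if $p>0$, and it is at least a constant multiple of $\sqrt t/\log^3t$ if $p=0$. Both rates follow.

For (ii), Lyapunov's matrix equation provides an inner product and constants $\mu>0$ and $R_1\in(0,R]$ such that
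\[
\langle F(z),z-z^*\rangle\ge\mu\|z-z^*\|^2\qquad\text{for }\|z-z^*\|\le R_1.
\]
Fix $n\ge t_0$, and let $u$ be the first time from $n$ on with $\|z_u-z^*\|\le R_1/2$. It is finite if $z^*$ is a limit point.

Modify the process after time $u$: whenever $\|z-z^*\|>R_1$, replace both the gradient and the field by $G(z-z^*)/|z-z^*|$. Given $\F_u$, the modified process satisfies (i) with $t_0=u$, $p=1$ and $r_0=G/a$. It therefore converges at the stated rate.

Apply Lemma \ref{lem:trap} to the modified process with $T=u$, $i=0$ and $m=M=R_1/2$. The proof of that lemma does not use \ref{thm:upper}.c. For large $n$, the probability that the modification is ever used is $O(\sup_{v\ge n}ve^{-c\sqrt v})$ for some $c>0$. Let $n\to\infty$.\hfill$\square$

\subsection{Discussions}

\paragraph{Implications for GANs training.}
At a realizable GAN equilibrium, the generator block of $\nabla F$ vanishes, so the game is not strongly monotone there. Regularization can nevertheless make the equilibrium linearly stable \cite{MGN}. Theorem \ref{thm:long}(ii) covers this case when the equilibrium is isolated, since the scheduler never needs the inner product.

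Compared with the rule of \cite{CG}, the scheduler sums the FDR over a window, raises the rate after a failure, and shrinks the tolerance with the level. A pass at any level certifies that the average gradient is at most $\gamma_s/\sqrt s$. This is why the bound in Lemma \ref{lem:sound} does not depend on the level.

\paragraph{Comparison with a tuned schedule.}
Suppose that $r$ and $\delta$ are known and that $A=1$. Put $\zeta_i=C\log((i+2)/\delta)$, and use the rate $\nu\rho_i/(G\zeta_i)$ for $\lceil4N\zeta_i\rceil$ steps, for $i=0,1,\dots$ in turn.

The maximal inequality in the proof of Lemma \ref{lem:trap}, with $\lambda=\zeta_i/\rho_i$, bounds all subinterval sums of $\eta_k(\xi_k-r/2)$ in phase $i$ by $\rho_i/16$. This holds for all $i$ with probability at least $1-\delta$. As long as $\rho_i\ge4M$, phase $i$ then takes the distance from at most $\rho_i$ to at most $\rho_i/2$. The later fluctuations sum to $O(M)$. So $O(N\Lambda\log(\Lambda/\delta))$ steps suffice, as is familiar from geometric step decay \cite{DDC}. Theorem \ref{thm:lower} shows that no stationarity test can match this without knowing $r$.

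\paragraph{Scope of the assumptions.}
The upper bounds require bounded gradients, and they depend polynomially on the error $\varsigma$ in the gradient scale. They give confinement, but not convergence, when the ball of radius $M$ contains a limit cycle or a continuum of equilibria. No attempt was made to optimize the constants.

The lower bounds concern the iterates themselves, with one learning rate shared by all coordinates. They do not restrict methods that report a stored checkpoint. The hard problems are nonsmooth and use a general unbiased oracle. Whether the factor $\log^2t$ in the squared error is necessary within the smaller class of smooth strongly monotone games is not settled here.

\end{document}
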